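# Learning by Erasure: An Exact Square-Root Law

Claude

*Autonomous unpublished manuscript*

*In the register learning model of Suppes (1989), a random program is erased completely after every error. On N possible concepts this costs at least N − 1 errors on average. The first part of this article reviews what is known about such learners. The second determines how much can be gained by erasing less. Any machine is allowed, but each line must be selected for erasure before it is read, and stimuli are drawn independently from a known distribution on a finite set.*

*For N pairwise uncorrelated concepts, the best probability of identification that can be guaranteed after τ√N trials tends to sin²(τ/√(2π)), up to the value τ ≈ 3.94 at which this reaches one. The learner that attains the limit is very large and consults the trial number. If exactly the executed lines are erased and there is no clock, the parities of n bits cost 2^{n/2} errors, up to a factor O(√n). This falls to O(n³) when half the trials are given over to one uninformative stimulus.*

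The article has two parts. Part I describes the question and the three lines of earlier work that bear on it. Part II gives axioms for learning by erasure, proves the lower bound, and constructs a learner that attains it. It ends with the simplest erasure rule and with the effect of easy tasks on hard ones.

## I. Survey of Earlier Work

### 1. Trial and Error

Suppes' learner assembles a register-machine program at random, keeps it while its responses are right, and erases it when one is wrong. His inequality (I) estimates the rate of learning by the probability of assembling a correct program. If we set aside the random interruptions that guard against loops, the rate is easy to state.

**THEOREM 1 (elementary).** *Suppose every program computes a concept, and after each error a whole new program is drawn, which computes $f$ with probability $p(f)$. Then the expected number of errors on $f$ is $1/p(f)-1$. Its average over any $N$ concepts is at least $N-1$.*

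Indeed, each wrong program costs exactly one error, and $\sum_f p(f)\le 1$. The same mechanism underlies the concept-identification models of Restle (1962) and Bower and Trabasso (1964). Komarova and Rivin (2001) analyze its rate of convergence.

Suppes calls complete erasure "too severe," and looks to hierarchies of tasks for a practical rate. Milder erasure does occur elsewhere. Suppes and Rottmayer (1974) decondition only the sampled stimuli. The algorithm of Moser and Tardos (2010) redraws only the variables of a violated constraint, and is fast under the conditions of the Lovász local lemma. These results concern particular procedures. I know of no earlier determination of the best rate that erasure can achieve.

### 2. Lower Bounds for Restricted Learners

Two general kinds of lower bound have been developed since 1989. The first applies to learners that see only approximate averages, the statistical queries of Kearns (1998). The *statistical-query dimension* of a family is the largest $d$ such that some $d$ members have pairwise correlations at most $1/d$ in absolute value. Blum et al. (1994) showed that a dimension of this kind governs, up to a polynomial, the cost of predicting slightly better than chance from such queries.

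The second kind applies to learners with little memory. Raz (2016) proved that learning parities requires quadratic memory or exponentially many examples. Garg, Raz, and Tal (2018) proved that dimension $d$ forces $\Omega(\log^2 d)$ bits or $d^{\Omega(1)}$ examples; see also Gonen, Lovett, and Moshkovitz (2020).

Neither kind covers the learners below, which see each stimulus in full and have unlimited memory. Their limitation is that they cannot write. They can only discard instructions and draw new ones.

### 3. Quantum Search

The closest formal relative of the present result is the algorithm of Grover (1996), which finds one of $N$ items with $O(\sqrt N)$ quantum queries. Bennett et al. (1997) proved this order optimal, and Zalka (1999) proved that its sine-squared success curve is optimal. The learners here are classical, but the lower bound follows the pattern of those proofs: it adds up the small effects of single trials.

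## II. Learning Theory for Partial Erasure

### 1. Erasure Models

Let $X$ be a finite set of stimuli, each with positive probability. On every trial one stimulus is drawn independently. A *concept* is a function $f:X\to\{-1,1\}$, and the *correlation* of two functions is $\langle f,g\rangle=E_x f(x)g(x)$. A model may be designed for a given stimulus distribution and a given family $F$ of $N$ concepts. The target $f\in F$ is unknown, and a response to $x$ is an error if it differs from $f(x)$.

**DEFINITION 1.** *An erasure model consists of finitely many lines, a strictly positive probability distribution on a countable set of instructions for each line, and a procedure for responding. It satisfies the following axioms.*

*Construction Axiom*

C1. Before the first trial, an instruction is drawn independently for each line. The result is called the program.

*Execution Axioms*

E1. On each trial the procedure reads some lines, one at a time and none twice, and then responds $+1$ or $-1$.

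E2. Just before reading a line, it decides whether to *mark* that line.

E3. These decisions depend only on the stimulus, the trial number, fresh random choices, and the instructions already read on that trial.

*Erasure Axioms*

Er1. After a correct response the program is unchanged.

Er2. After an error, the instructions on the lines marked on that trial are independently drawn anew.

*The model is plain if the procedure ignores the trial number and marks every line it reads.*

Suppes' learner is the case of one line whose instructions are whole register programs. His interruptions and guesses are among the random choices of E3. A plain model erases exactly the executed lines. One may also erase each executed line with some probability, or erase only one subroutine. The essential axiom is E2. A learner that could inspect a line before condemning it could redraw the line until it held a chosen instruction, which would amount to writing.

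A *decoder* is any function from programs to $F$. A model *identifies* the target after $T$ trials if its decoder, applied to the program at that time, gives the target.

Two families of pairwise uncorrelated concepts will serve as examples, both with equiprobable stimuli. The *parities* are the $N=2^n$ products of subsets of coordinates on $\{-1,1\}^n$. The *dimensional family* consists of the $N$ coordinate functions on $\{-1,1\}^N$. It is the classical task of finding the one relevant dimension.

### 2. The Lower Bound

Write $\mu$ for the distribution of the initial program. Fix a trial, and let $K_{x,y}$ be the transition kernel on programs when the stimulus is $x$ and the correct response is $y$.

**LEMMA 1.** *For every $x$ we have $\mu K_{x,+1}+\mu K_{x,-1}=2\mu$.*

*Proof.* Fix the random choices of the procedure. Let $R$ be the kernel that runs the procedure and redraws the marked lines, whatever the response. Each program errs for exactly one value of $y$, so $K_{x,+1}+K_{x,-1}=\mathrm{Id}+R$. It remains to show that $\mu R=\mu$.

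Take independent programs $z,w$ with law $\mu$. Run the procedure on $z$, and exchange the instructions of $z$ and $w$ on the marked lines to obtain $(z',w')$. Then $z'$ has law $\mu R$. The map $(z,w)\mapsto(z',w')$ is a bijection: by E2, the run can be replayed from any pair $(z',w')$ by reading marked lines from $w'$ and unmarked lines from $z'$. The map also preserves the probability of each pair. Hence $z'$ has law $\mu$. ∎

We may therefore write $(\mu K_{x,y})(z)=(1+y\,u(x,z))\mu(z)$ with $|u|\le1$. The kernel $K_f=E_xK_{x,f(x)}$ of the trial under target $f$ satisfies

$$\mu K_f=(1+u_f)\mu,\qquad u_f(z)=\langle f,u(\cdot,z)\rangle,\qquad E_\mu u_f=0. \tag{1}$$

In particular, the law of the program after $T$ trials is at most $2^T\mu$.

Let $\Lambda$ be the largest eigenvalue of the correlation matrix of $F$, so that $\Lambda=1$ for an uncorrelated family. For every $h:X\to[-1,1]$,

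$$\sum_{f\in F}\langle f,h\rangle^2\le\Lambda. \tag{2}$$

**THEOREM 2.** *For every erasure model, the expected number of errors, averaged over the targets in $F$, is at least $(\sqrt{N/\Lambda}-1)/4$.*

*Proof.* Put $r=\sqrt{N/\Lambda}$, and let $\nu_t$ be the law of the program after $t$ trials. Markov kernels contract the $\ell_1$ norm, so (1) gives

$$\|\nu_t-\mu\|_1\le\|\nu_{t-1}-\mu\|_1+E_\mu|u_f|.$$

By (2), the last term averages at most $1/r$ over $f$.

Let $c_f(z)$ be the correlation of $f$ with the mean response of program $z$ on trial $t$. By (2), $E_\mu|c_f|$ also averages at most $1/r$. Thus $E_{\nu_{t-1}}c_f$ averages at most $t/r$, and the average probability of error on trial $t$ is at least $(1-t/r)/2$. The sum of these numbers over $1\le t\le r$ is at least $(r-1)/4$. ∎

A finer argument gives the constants. Put $\tau^*=\pi^{3/2}/\sqrt2\approx3.94$.

**THEOREM 3.** *Fix $\tau>0$. Let $F$ consist of $N$ pairwise uncorrelated concepts. Let $p$ be the probability, averaged over targets, that an erasure model identifies the target after $T\le\tau\sqrt N$ trials. As $N\to\infty$, uniformly over models and decoders:*

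*(i) if $\tau\le\pi$, then $p\le\sin^2(\tau/2)+o(1)$;*

*(ii) if $F$ is the dimensional family and $\tau\le\tau^*$, then $p\le\sin^2(\tau/\sqrt{2\pi})+o(1)$.*

*Proof.* Let $w_{t,f}(z)$ be the probability of final success under target $f$, starting from program $z$ after trial $t$. Let $p_t$ be the average over $f$ of $E_\mu w_{t,f}$. Then $p_0=p$ and $p_T=1/N$. Applying (1) to trial $t$ gives

$$p_{t-1}-p_t=\frac1N\sum_f E_\mu\big[u_f\,(w_{t,f}-p_t)\big].$$

Let $u'_f$ equal $u_f$ where $|u_f|\le N^{-1/4}$, and zero elsewhere. By (2), $\sum_f|u_f-u'_f|\le N^{1/4}$ for every program. Let $\kappa\le1$ be the supremum of $\sum_f u'_f(z)^2$ over programs and trials. A variable in $[0,1]$ with mean $p_t$ has variance at most $p_t(1-p_t)$, so the Cauchy–Schwarz inequality yields

$$p_{t-1}-p_t\le\sqrt{\kappa\,p_t(1-p_t)/N}+N^{-3/4}. \tag{3}$$

For $\varepsilon>0$ put $\alpha(q)=\arcsin\sqrt{(q+\varepsilon)/(1+2\varepsilon)}$. This function is smooth and increasing on $[0,1]$, and $\alpha'(q)\sqrt{q(1-q)}\le1/2$. By (3) and Taylor's theorem,

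$$\alpha(p_{t-1})-\alpha(p_t)\le\tfrac12\sqrt{\kappa/N}+O_\varepsilon(N^{-3/4}).$$

Sum over $t$, let $N\to\infty$, and then let $\varepsilon\to0$. We obtain $\arcsin\sqrt p\le\tau\sqrt\kappa/2+o(1)$, which proves (i).

For (ii) we show that $\kappa\le2/\pi+o(1)$, by the argument behind the $2/\pi$ theorem of Khot et al. (2007). Fix $z$ and put $\sigma^2=\sum_f u'_f(z)^2$. Then

$$\sigma^2=\sum_f u'_f(z)u_f(z)\le E_x\Big|\sum_f u'_f(z)f(x)\Big|.$$

In the dimensional family the values $f(x)$ are independent signs, and their coefficients here are at most $N^{-1/4}$ in absolute value. If $\sigma\ge1/2$, the central limit theorem and the bound on second moments show that the right side is $(\sqrt{2/\pi}+o(1))\sigma$, uniformly. So in all cases $\sigma\le\sqrt{2/\pi}+o(1)$. ∎

### 3. Erasure as Stirring

The bound in (ii) can be attained for every uncorrelated family.

**THEOREM 4.** *Let $0<\tau\le\tau^*$ and $\varepsilon>0$. For all sufficiently large $N$, every family of $N$ pairwise uncorrelated concepts has an erasure model that identifies each target after at most $\tau\sqrt N$ trials with probability at least*

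$$\sin^2(\tau/\sqrt{2\pi})-\varepsilon.$$

Thus, for identification with probability tending to one, $(\tau^*+o(1))\sqrt N$ trials suffice for every uncorrelated family and are necessary for the dimensional family. No uncorrelated family can be identified in this sense with fewer than $(\pi-o(1))\sqrt N$ trials.

The proof occupies this section and the next. I first show that erasure can imitate any motion that preserves a uniform distribution.

**DEFINITION 2.** *A stirring model has a state in a cube $[0,1]^k$, initially uniform. Its response is a measurable function of the state, the stimulus, and the trial number. After a correct response the state is unchanged. After an error the state moves by a Markov kernel that preserves the uniform distribution and may depend on the stimulus and trial number.*

A trial of a stirring model at most doubles the maximum density of the state.

**LEMMA 2.** *Given a stirring model, a measurable decoder, $T$, and $\eta>0$, there is an erasure model whose probability of identifying each target after $T$ trials is within $\eta$ of that of the stirring model.*

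*Proof.* There are three approximations, each as close as we please.

*(a) Finitely many states.* Divide the cube into congruent dyadic subcubes. Approximate the response functions and the decoder, in measure, by functions constant on subcubes. Follow each kernel by a uniform redistribution within the subcube reached.

Each trial acts on densities as an $L^1$ contraction. As the mesh tends to zero, the modified operators converge strongly to the original ones. So do their $T$-fold products, and hence the success probabilities converge.

The modified model has a finite set $\Omega$ of states, a uniform initial state, and doubly stochastic kernels. By Birkhoff's theorem each kernel is a mixture of permutations. We may therefore suppose that on each trial a permutation is chosen at random, independently of the state, and is applied if there is an error.

*(b) Permutations from lazy swaps.* A *lazy swap* exchanges two specified points with probability $1/2$. The following way to obtain a full exchange from lazy ones is known in thermodynamics; see Czartowski, de Oliveira Junior, and Korzekwa (2023).

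Replace $\Omega$ by $\Omega'=\Omega\times\{1,\dots,k\}$, where $k$ is a power of two. The responses and the decoder ignore the second coordinate. That coordinate can be made uniform by lazy swaps, by treating its binary digits in turn.

To exchange $a,b\in\Omega$, first make the second coordinate uniform. Then lazily swap $(a,i)$ with $(b,j)$ for all pairs $(i,j)$ in lexicographic order. A point that takes part in swap $(i,j)$ goes on to swap $(i,j+1)$ or swap $(i+1,j)$ with equal probability. It ends at $a$ if the second index is the first to exceed $k$, and at $b$ otherwise.

A point starting at $(a,i)$ therefore fails to reach $b$ only if it makes $k$ steps of one kind before $k-i+1$ steps of the other. For uniform $i$, this probability tends to zero as $k\to\infty$, by the law of large numbers. The same holds for a point starting at $b$. Every permutation of $\Omega$ is a product of at most $|\Omega|$ exchanges, so it can be replaced by a sequence of lazy swaps.

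*(c) Lazy swaps from erasure.* As in Barrington (1989), let a program denote a product of permutations. Fix a transposition $\beta$ of $\Omega'$ and a point $\omega_0$. The lines are $\sigma_1,b_1,\dots,\sigma_m,b_m$, where each $\sigma_i$ is a uniform permutation and each $b_i$ is a fair bit. The program represents the state

$$\omega=\sigma_1\beta^{b_1}\sigma_2\beta^{b_2}\cdots\sigma_m\beta^{b_m}(\omega_0),$$

which is initially uniform.

Let $P_i$ be the part of this product preceding $\beta^{b_i}$, and put $\beta_i=P_i\beta P_i^{-1}$. If the lines are read in order, the transposition $\beta_i$ is known before $b_i$ is read. Flipping $b_i$ changes $\omega$ to $\beta_i\omega$. More generally, flipping bits $i_1<\dots<i_r$ changes $\omega$ to $\beta_{i_1}\cdots\beta_{i_r}\omega$, as one sees by flipping the last bit first.

Suppose a trial calls for lazy swaps $s_1,\dots,s_r$, in that order. The procedure reads all lines in order, greedily marking bits whose transpositions are $s_r,\dots,s_1$. It then gives the response belonging to $\omega$. An error flips each marked bit independently with probability $1/2$, which performs exactly the required swaps.

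This fails only if $s_r,\dots,s_1$ is not a subsequence of $\beta_1,\dots,\beta_m$. Under $\mu$ the $\beta_i$ are independent uniform transpositions, so the probability of this event tends to zero as $m\to\infty$. The law of the program is at most $2^T\mu$ throughout, and $T$ does not depend on $m$. Hence the probability of any failure also tends to zero. ∎

### 4. Attaining the Bound

We give each concept a real coordinate. After an error, the coordinates of the concepts that agree with the reinforcement rise by about $N^{-1/2}$, and the others fall by the same amount. The target is always among those that rise. The step must be chosen so that the initial distribution is preserved.

Call a probability density $\rho=e^{-\varphi}$ on the real line *admissible* if $\varphi$ is convex and has three bounded derivatives. Integration by parts shows that, under $\rho$,

$$E\varphi'=0,\qquad I:=E(\varphi')^2=E\varphi''.$$

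Let the state be $y=(y_g)_{g\in F}$, with reference distribution $\rho^N$. It corresponds to a uniform point $z$ of the cube through the upper tails $z_g=\int_{y_g}^\infty\rho$.

The *reflection rule* is as follows. Given the stimulus $x$, put $e=(g(x))_{g\in F}$, and consider the conditional distribution of $\rho^N$ on the line $\{y+se:s\in\mathbb R\}$. Let $q$ be the conditional probability of $s\le0$. Respond $+1$ if $q>1/2$ and $-1$ otherwise. After an error, move along the line from quantile $q$ to quantile $1-q$.

This move preserves $\rho^N$. It is the reflection underlying ordered overrelaxation (Neal, 1998). For normal densities it would be the reflection method of Motzkin and Schoenberg (1954), a relative of the perceptron rule.

**LEMMA 3.** *Fix an admissible $\rho$ and constants $C>0$, $\Delta>0$, and $\tau>\Delta\sqrt{\pi I/2}$. Let $F$ consist of $N$ pairwise uncorrelated concepts, and let the initial state have density at most $2^{C\sqrt N}$ relative to $\rho^N$. Under the reflection rule with target $f$, the coordinate $y_f$ rises by at least $\Delta$ in $T=\lfloor\tau\sqrt N\rfloor$ trials with probability $1-o(1)$, uniformly in $F$ and $f$.*

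*Proof.* Let $s$ be the displacement from quantile $q$ to quantile $1-q$. The response is $+1$ exactly when $s<0$. So $y_f$ changes on each trial by the positive part $(sf(x))_+$, and never falls. Put

$$G=\frac{\sum_g\varphi'(y_g)g(x)}{\sqrt{NI}},\qquad J=\frac{\sum_g\varphi''(y_g)}{NI}.$$

At the point $y+re/\sqrt{NI}$, the logarithm of the reference density, less its value at $y$, is

$$-rG-\tfrac12r^2J+O(|r|^3/\sqrt N).$$

This expression is concave in $r$. For bounded $G$, as $N\to\infty$ and $J\to1$, concavity supplies a common exponential bound on the tails. The conditional distribution of $r$ and its quantiles therefore approach those of a normal variable with mean $-G$ and variance one. Consequently, for any $B,\eta>0$ there is a $\delta>0$ such that, for large $N$,

$$|s\sqrt{NI}+2G|\le\eta\quad\text{whenever } |G|\le B \text{ and } |J-1|\le\delta. \tag{4}$$

Call $y$ *typical* if $|J-1|\le\delta$ and $E_x|G|\ge\sqrt{2/\pi}-\delta$. For fixed $\delta$, the first condition fails with reference probability $e^{-\Omega(N)}$, by Hoeffding's inequality.

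For the second condition we use the inequality of Talagrand (1995). A convex 1-Lipschitz function of independent variables in $[-b,b]$ deviates from its mean by $t$ or more with probability at most $C_0e^{-c_0t^2/b^2}$, where $C_0,c_0>0$ are absolute constants. The function $w\mapsto E_x|\sum_g w_g\,g(x)|$ is convex, and it is 1-Lipschitz because $F$ is orthonormal. At $w_g=\varphi'(y_g)$ its mean is $(\sqrt{2/\pi}+o(1))\sqrt{NI}$, by the central limit theorem. So the second condition also fails with reference probability $e^{-\Omega(N)}$.

The actual density of the state remains at most $2^{O(\sqrt N)}$. Hence, with probability $1-o(1)$, the state is typical on all $T$ trials.

Orthonormality also gives $E_xf(x)G=\varphi'(y_f)/\sqrt{NI}=o(1)$ and $E_xG^2=O(1)$. Let $\xi$ equal $2(-f(x)G)_+=|G|-f(x)G$ when $|G|\le B$, and zero otherwise. At a typical state,

$$E_x\xi\ge\sqrt{2/\pi}-\delta-O(1/B)-o(1).$$

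Given $\eta$, choose $B$ large and then $\delta$ small, so that (4) holds and this mean is at least $\sqrt{2/\pi}-\eta$ for large $N$. By (4), each trial from a typical state raises $y_f$ by at least $(\xi-\eta)/\sqrt{NI}$.

The variables $\xi$ are bounded. By Chebyshev's inequality for martingales, their sum is within $\eta T$ of the sum of their conditional means with probability $1-o(1)$. The total rise is then at least $T(\sqrt{2/\pi}-3\eta)/\sqrt{NI}$, which exceeds $\Delta$ when $\eta$ is small and $N$ is large. ∎

To obtain the best constant, we change $\rho$ as learning proceeds.

**LEMMA 4.** *Let $0<p<1$ and $\varepsilon>0$. For large $N$, every family of $N$ pairwise uncorrelated concepts has a stirring model with the following property. After at most $(\sqrt{2\pi}\arcsin\sqrt p+\varepsilon)\sqrt N$ trials, its state determines a list of at most $\varepsilon N$ concepts, which contains the target with probability at least $p-\varepsilon$.*

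*Proof.* We may assume $\varepsilon<p$. For a density $\rho$, let $v(a)$ be its value at the point whose upper tail is $a$. Lowering $z_f$ from $a''$ to $a'$ requires raising $y_f$ by $\int_{a'}^{a''}da/v(a)$.

For a given $a$, consider the density equal to $a(1-a)e^{-(1-a)y}$ for $y\ge0$ and to $a(1-a)e^{ay}$ for $y<0$. It has $v(a)=a(1-a)$ and $E(\varphi')^2=a(1-a)$. Convolving its exponent with a narrow smooth kernel and renormalizing gives an admissible density for which both numbers are almost unchanged. Thus, for any $\eta>0$, some admissible density satisfies

$$\frac{\sqrt I}{v(b)}\le\frac{1+\eta}{\sqrt{b(1-b)}} \tag{5}$$

for all $b$ in a neighborhood of $a$.

By compactness, divide $[\varepsilon/2,p]$ into finitely many intervals, on each of which one admissible density satisfies (5). Treat the intervals from right to left. For each, run the reflection rule with the corresponding density, always on the same state $z$.

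Initially $z_f\le p$ with probability $p$. By Lemma 3, we reach $z_f\le\varepsilon/2$ with probability at least $p-o(1)$, using at most

$$(1+2\eta)\sqrt{\frac{\pi N}{2}}\int_0^p\frac{da}{\sqrt{a(1-a)}}=(1+2\eta)\sqrt{2\pi N}\,\arcsin\sqrt p$$

trials. Take the list $\{g:z_g\le\varepsilon/2\}$, or the empty list if this set has more than $\varepsilon N$ members. The latter event has uniform probability $e^{-\Omega(N)}$, and hence actual probability $o(1)$. A small $\eta$ completes the proof. ∎

*Proof of Theorem 4.* We first show that a list of $n$ concepts containing the target can be reduced to the target in $O(k\sqrt n)$ trials, with failure probability at most $2e^{-k}$, for any integer $k\ge1$.

Apply Lemma 4 with $p=0.9$ and $\varepsilon=0.1$. For $n$ at least some absolute constant $n_0$, a run of at most $4\sqrt n$ trials gives a list of at most $n/10$ concepts that contains the target with probability at least $0.8$.

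In round $j=1,2,\dots$, make $6(j+k)$ such runs on the current list, using fresh coordinates for each. Keep the concepts that appear in more than half of the resulting lists. At most a fifth of the current list survives, and we pad it to that size, rounded down, so that the schedule is fixed. By Hoeffding's inequality the target is lost in round $j$ with probability at most $e^{-j-k}$. The rounds use at most $\sum_j24(j+k)\sqrt{n/5^{j-1}}=O(k\sqrt n)$ trials.

When fewer than $n_0$ concepts remain, let a fresh coordinate select one of them to respond, and redraw it after each error. After $O(k)$ trials it selects the target with probability at least $1-e^{-k}$.

At every stage the earlier coordinates are only read. The kernels therefore preserve the uniform distribution on the whole cube, and the construction is a stirring model.

Now choose $k$ large. Begin with Lemma 4, taking $p$ slightly below $\sin^2(\tau/\sqrt{2\pi})$ and taking its parameter $\varepsilon'$ very small. Reduce the resulting list in $O(k\sqrt{\varepsilon'N})$ further trials. For small enough $\varepsilon'$, the total is at most $\tau\sqrt N$. Lemma 2 converts this stirring model into the required erasure model. ∎

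### 5. Erasing the Executed Lines

The model just constructed uses a clock, reads lines without marking them, and is of enormous size. For parities, a very simple plain model comes close to the same rate.

**THEOREM 5.** *For the $N=2^n$ parities, $n\ge1$, there is a plain model with $N+1$ binary lines whose expected total number of errors on each target is at most $16\lambda$, where $\lambda=\lceil\sqrt{8N\ln N}\rceil$.*

*Proof.* Line 0 says "answer" with probability $\theta=1/(2\lambda)$, and "practice" otherwise. For each stimulus $x$ there is a line holding a fair sign $z_x$. The procedure first reads line 0.

- If it says "practice," the procedure reads $z_x$ and gives it as the response.
- If it says "answer," the procedure reads all lines and responds by a parity $g$ maximizing the score $\sum_xz_xg(x)$, with ties broken in a fixed way.

An error while answering erases everything. The process therefore consists of independent rounds, and a round *succeeds* if errors cease within it. Each round has at most $1/\theta=2\lambda$ errors in expectation. It suffices to show that a round succeeds with probability at least $1/8$.

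Put $w_x=z_xf(x)$ and $W=\sum_xw_x$, the score of the target. A practice error redraws a uniformly chosen entry with $w_x=-1$, and so adds $0$ or $2$ to $W$ with equal probability. If all entries ever become $+1$, the round succeeds. Otherwise practice ends after $D$ errors, where $D$ is determined by the draws on line 0 and

$$P(D\ge\lambda)=(1-\theta)^\lambda\ge\tfrac12.$$

Given $D$, the initial score plus $D$ independent increments is symmetric about $D$. So with probability at least $1/4$, either the round succeeds during practice or practice ends with $W\ge\lambda$.

Given $D$ and the history of $W$, the arrangement of the signs $w_x$ is uniform. For $g\ne f$, the set $H=\{x:f(x)=g(x)\}$ has $N/2$ members, and the score of $g$ is $2\sum_{x\in H}w_x-W$. By the inequality of Hoeffding (1963) for sampling without replacement, this reaches $\lambda$ with probability at most $e^{-\lambda^2/(4N)}\le N^{-2}$. The round thus succeeds with probability at least $\frac14(1-1/N)\ge\frac18$. ∎

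By Theorem 2, no erasure model improves on this by more than a factor $O(\sqrt n)$.

### 6. Role of Easy Tasks

The lower bound depends on the absence of correlation. The last theorem shows that, for concepts that are not too close together and stimuli that are not too long, this is the only obstacle up to polynomial factors.

**THEOREM 6.** *Let $F$ be a family of $N$ concepts on $X\subseteq\{0,1\}^\ell$, with statistical-query dimension $d$. Suppose any two members disagree with probability at least $\varepsilon$, where $0<\varepsilon\le1$, and put $L=\ln(2N\ell/\varepsilon)$.*

*(i) Every erasure model makes at least $(\sqrt{d/2}-1)/4$ expected errors on some target.*

*(ii) Some plain model makes $O(d^3\ell L^2/\varepsilon)$ expected errors in all on every target.*

*Proof.* A subfamily witnessing the dimension has $\Lambda\le2$, so (i) follows from Theorem 2.

For (ii), put $\gamma=1/(d+1)$. Following Blum et al. (1994), take a maximal subfamily $H$ whose pairwise correlations are at most $\gamma$ in absolute value. Then $|H|\le d$, and each target $f$ has $|\langle f,h\rangle|\ge\gamma$ for some $h\in H$. We use this correlation to bias many lines. We then record stimuli by erasing some of the bias.

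*The model.* Put $S=\lceil CL/\varepsilon\rceil$ and $r=\lceil CLd^2\rceil$, where $C$ is a large absolute constant. For each $h\in H$ and each sign $y$, provide $S$ *slots* of type $(h,y)$. A slot has a *block* of $r$ fair signs, one per line, for each pair $(k,b)\in\{1,\dots,\ell\}\times\{0,1\}$. Let $M$ be twice the combined number of these lines and slots. Add a line 0 as in Theorem 5, now with $\theta=1/(32M)$.

In practice mode the procedure guesses a fair sign with probability $1/2$. Otherwise it chooses one of the following actions, each with overall probability $1/M$.

- *Charge a line* $i$ in a slot of type $(h,y)$: read its sign $z_i$ and respond $z_ih(x)$.
- *Record in a slot* of type $(h,y)$: read the blocks $(k,x_k)$ for all $k$ and respond $-y$. These blocks are erased exactly when $f(x)=y$.

In answer mode the procedure reads everything and computes the absolute value of the average in each block. It *accepts* a slot if, for every $k$, the two values for $(k,0)$ and $(k,1)$ differ by more than $\gamma/6$. From an accepted slot it extracts an example $(x,y)$, taking $x_k$ to be the bit with the smaller value. It responds by the first concept in $F$ consistent with all these examples, or by a fixed member of $F$ if there is none.

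*The contents of the slots.* Imagine that practice never ends, and place the trials at the points of a Poisson process of rate $M$. The individual charging and recording actions then form independent Poisson processes of rate one. Fix a time $t\ge3$.

A charge changes the mean of a line from $m$ to $(m+c)/2$, where $c=\langle f,h\rangle$. Condition on the times and stimuli of all recording trials. The lines are then independent. A line has mean

$$c\,(1-e^{-a/2}),$$

where $a$ is the time since its block was last erased by a recording, or since the start. By Hoeffding's inequality, all block averages are within $\gamma/12$ of these means, except with probability at most $8dS\ell\,e^{-r\gamma^2/288}$.

Suppose they are. In an accepted slot, the two absolute means for each $k$ really differ, and the smaller belongs to the more recently erased block. The extracted example is therefore the last one recorded there with an error, and it is a true example of $f$.

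Now take $h$ with $|c|\ge\gamma$. Call a slot for this $h$ *clean* if exactly one recording in it was attempted during $[t-3,t]$, and that recording occurred during $[t-1,t]$ and was an error. The two absolute means then differ by at least $\gamma(e^{-1/2}-e^{-3/2})>\gamma/3$, so the slot is accepted.

For each $g\ne f$ there is a sign $y$ with $P(f(x)=y\ne g(x))\ge\varepsilon/2$. Each slot of type $(h,y)$ is, independently, clean and holds a counterexample to $g$ with probability at least $e^{-3}\varepsilon/2\ge\varepsilon/41$. Hence the probability that the slots at time $t$ would yield a concept other than $f$ is at most

$$\zeta=8dS\ell\,e^{-r\gamma^2/288}+Ne^{-S\varepsilon/41}.$$

If this happens anywhere in $[3,300]$, it happens either at time 300 or immediately before a trial in that interval. The expected number of such trials is at most $300M\zeta$. So the probability is at most $(300M+1)\zeta$. Since $d\le N$, this is below $1/8$ when $C$ is large enough.

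*The end of practice.* Practice ends before time 3 with probability at most $(1+3M)\theta\le1/8$. Guessing alone produces errors at rate $M/4$, so practice lasts beyond time 300 with probability at most $e^{-75M\theta}<1/8$.

A round therefore reaches answer mode with the correct concept with probability at least $5/8$, and then no further error occurs. An error in answer mode starts an independent round. Each round has at most $1/\theta$ errors in expectation, so the expected total is $O(M)=O(d^3\ell L^2/\varepsilon)$. ∎

Here is an example. Take the parities of $n$ bits, and add one new stimulus, presented on half the trials, on which every concept has the value $+1$. This stimulus says nothing about the target. But now $d=2$, $\varepsilon=1/4$, and $\ell=n+1$, so a plain model learns the target with $O(n^3)$ expected errors. Without the new stimulus, every erasure model needs $\Omega(2^{n/2})$ errors on average. Statistical queries need exponential resources in both cases (Kearns, 1998), since the new stimulus can be simulated.

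This supports Suppes' emphasis on easy tasks, for a reason different from his. In his hierarchies an easy task supplies a subroutine. Here it supplies lines whose contents are predictable, and erasing such a line leaves a readable trace.

Some questions remain. All the upper bounds use machines designed for the family, so they do not assert that ordinary register machines reach these rates. Theorem 4 places no useful limit on the size of the program. I do not know whether a plain model can learn the dimensional family with substantially fewer than $N$ errors, or whether the factor $\sqrt{\ln N}$ in Theorem 5 is needed.
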